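\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{algNC}{Algorithm NC}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Tight $1-1/e$ Guarantee for\\ Line Planning with Heterogeneous Fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the problem of assigning a heterogeneous bus fleet to candidate lines so as to maximize the reward from served passengers. Jiang, Averbakh, and Samaranayake proved that, when lines have no costs, randomized rounding recovers a $1-1/e$ fraction of the value of a linear relaxation, and that this ratio is tight. Their analysis passes through an auxiliary algorithm that treats passengers individually and a weighted inequality from the theory of separable assignment. We give a half-page proof of the guarantee that needs neither. It counts the passengers served above each reward level, bounds that count by a product over buses, and integrates over the levels. The proof covers the same algorithm and all demands and rewards, and it gives the exact factor $1-(1-1/M)^M$ for $M$ buses. We derive tightness directly from Label Cover, so neither direction takes the constant $1-1/e$ from a cited result.
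\end{abstract}

\section{Introduction}

A transit agency with a mixed fleet has to decide where each bus should run and whom it should carry. \citet{jiang} model these decisions as \emph{Line Planning with Resource Constraints} (LPRC). Their main result (Theorem~4.3 of their paper) concerns instances without line costs. They let each bus draw a line and a passenger load from the solution of a linear program (LP), and trim the loads greedily wherever they exceed demand. This procedure, Algorithm~NC, earns at least $1-1/e$ times the LP value in expectation, and achieving a larger constant ratio is NP-hard. Their guarantees under resource limits are built on this theorem.

Two features of the model shape their proof. First, \textbf{demands are divisible}: several buses may share the passengers of one origin-destination (OD) pair. To handle this, they introduce a second, non-polynomial algorithm in which every bus offers seats to a random subset of individual passengers. A separate theorem shows that Algorithm~NC dominates it.

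Second, \textbf{rewards depend on the line}, so the order in which Algorithm~NC treats the buses is random. Their second algorithm therefore ranks the buses in advance by conditional expected reward. Its value is computed passenger by passenger and then bounded with an inequality of \citet{fleischer}.

\subsection{Summary of Contributions}

First, we give a \textbf{direct analysis of Algorithm~NC} (Theorem~\ref{thm:main}). Fix an OD pair and a reward level $s$. In every realization, the buses with reward above $s$ are treated before all others. Together they receive either their total load or the whole demand, whichever is smaller, and their order is irrelevant. The inequality $\min\{1,\sum_b y_b\}\ge 1-\prod_b(1-y_b)$ then separates the buses. It holds for all $y_b\in[0,1]$, so divisible demands require no extra work. This argument replaces the auxiliary algorithm, Lemma~4.4, and Theorems~4.5 and~4.6 of \citet{jiang}, together with the two lemmas of \citet{fleischer} that they invoke.

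Second, we give a \textbf{direct proof of tightness} (Theorem~\ref{thm:hardness}). \citet{jiang} deduce it from the theorem of \citet{feige98} on max $k$-cover, which in turn rests on the PCP and parallel repetition theorems. We use only these last two, in the form of the hardness of Label Cover. The gadget is Feige's, but its analysis takes two paragraphs here because a bus runs on exactly one line.

\subsection{Paper Organization}

Section~\ref{sec:related} discusses earlier proofs and the origin of our tools. Section~\ref{sec:model} defines the problem. Section~\ref{sec:main} states the algorithm and proves its guarantee, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:LP} explains how to solve the LP, and Appendix~\ref{app:tight} proves tightness.

\section{Related Work}\label{sec:related}

\textbf{Line Planning and Separable Assignment.} The scheme of sampling from a configuration LP and settling conflicts by value was analyzed by \citet{fleischer} for indivisible items with fixed item-bin values. \citet{perivier} brought it to line planning with a homogeneous fleet and one budget. The model, relaxation, algorithm, and theorem considered here are due to \citet{jiang}. We know of no proof of their theorem outside their paper.

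\textbf{Welfare Maximization and Correlation Gaps.} Two general theories offer other routes. With unit demands, a bus is a bidder with a fractionally subadditive valuation, for which \citet{ds} and \citet{feige09} obtain the factor $1-1/e$. To apply these results to general demands, one would still split each demand into passengers and compare the resulting rounding with Algorithm~NC. Alternatively, the reward from an OD pair is a submodular function of the set of sampled configurations, so one could adapt the correlation gap bound of \citet{ccpv}, which is proved with Poisson clocks and a differential inequality. Our proof uses neither theory.

\textbf{Elementary Rounding Inequalities.} The tools we do use are classical. The lower bound on $1-\prod_b(1-y_b)$ by the arithmetic-geometric mean inequality and concavity comes from the MAX SAT analysis of \citet{gw}. \citet{am} obtain the factor $1-1/e$ for a truncated sum of independent variables, which corresponds to equal rewards here. Integration over levels is a standard way to bound an expected maximum, which corresponds to unit demand; see \citet{kontorovich} and \citet{paesleme}. In a similar spirit, \citet{husic} use the greedy property to show that weights do not worsen the correlation gap of a matroid. Our contribution is to observe that these tools combine on the aggregate loads of Algorithm~NC, even though a bus's load and reward are both random and depend on each other.

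\textbf{Hardness of Coverage.} Appendix~\ref{app:tight} uses the encoding of sets as lines from \citet{jiang} and the partition system of \citet{feige98}. The step from Label Cover soundness to disagreement among the neighbors of a vertex is also known; see \citet{moshkovitz} and \citet{manurangsi}. In max $k$-cover, a solution may select several labels for one vertex, and the soundness proof has to control and decode these lists. That step is absent for LPRC.

\section{Problem Formulation}\label{sec:model}

There are $M$ buses and a finite set $D$ of OD pairs. Pair $p\in D$ has a positive integer demand $d_p$. Bus $b\in[M]$ has a nonnegative integer capacity $C_b$ and a list $\mathcal L_b$ of candidate lines, each a directed path. Carrying one passenger of $p$ on bus $b$ along line $l$ earns $v_{b,l,p}\ge0$. Let $D^{b,l}:=\{p: v_{b,l,p}>0\}$. Each $p\in D^{b,l}$ rides on a prescribed subpath of $l$, and $D^{b,l}(a)$ consists of those whose subpath contains the arc $a$. Every list includes a dummy line with $D^{b,l}=\varnothing$, which represents an idle bus.

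The loads that bus $b$ can carry on line $l$ are the integer points of
\begin{equation}\label{eq:P}
\mathcal P(b,l):=\Bigl\{\xi\in\prod_{p\in D}[0,d_p]:\ \ \xi_p=0\ \ \forall p\notin D^{b,l},\quad \sum_{p\in D^{b,l}(a)}\xi_p\le C_b\ \ \forall a\in l\Bigr\}.
\end{equation}
A \emph{configuration} of bus $b$ is a pair $(l,\theta)$ with $l\in\mathcal L_b$ and $\theta\in\mathcal P(b,l)\cap\Z^D$. We write $\mathcal Q_b$ for the set of these configurations. A \emph{plan} selects one configuration $(l_b,\xi_b)\in\mathcal Q_b$ for each bus so that $\sum_b\xi_{b,p}\le d_p$ for all $p$. The goal is to find a plan that maximizes the reward $\sum_b\sum_p v_{b,l_b,p}\,\xi_{b,p}$.

In general LPRC, the selected lines also consume limited resources. The main theorem of \citet{jiang} assumes that these costs are zero, and we make the same assumption.

\section{LPRC without Line Costs}\label{sec:main}

\noindent\textbf{Overview:} The loads sampled from the LP have expected reward equal to the LP value. We show that, above every reward level, trimming retains at least a $1-1/e$ fraction of the expected load. Integrating over the levels gives the same fraction of the reward.

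\subsection{Linear Relaxation}

The relaxation gives each bus a probability distribution over its configurations and enforces the demands in expectation:
\begin{subequations}\label{eq:LP}
\begin{align}
\Gamma:=\max_{\lambda\ge0}\quad&\sum_{b\in[M]}\sum_{(l,\theta)\in\mathcal Q_b}\lambda_{b,l,\theta}\sum_{p\in D}v_{b,l,p}\,\theta_p\label{eq:obj}\\
\text{s.t.}\quad&\sum_{(l,\theta)\in\mathcal Q_b}\lambda_{b,l,\theta}=1&&\forall b\in[M],\\
&\sum_{b\in[M]}\sum_{(l,\theta)\in\mathcal Q_b}\lambda_{b,l,\theta}\,\theta_p\le d_p&&\forall p\in D.\label{eq:demand}
\end{align}
\end{subequations}
Plans are exactly the $0$--$1$ solutions, so no plan earns more than $\Gamma$. The next lemma is needed only for the running time and is proved in Appendix~\ref{app:LP}.

\begin{lemma}\label{lem:LP}
For rational input, an optimal solution of \eqref{eq:LP} with polynomially many nonzero entries can be found in polynomial time.
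\end{lemma}

\subsection{The Randomized Rounding Algorithm and Its Analysis}

\begin{algNC}[\citealp{jiang}]
~

\noindent\textbf{Input:} An optimal solution $\lambda$ of \eqref{eq:LP}.

\noindent\textbf{Output:} A line $l_b$ and a load $\xi_b$ for each bus $b$.

\noindent\textbf{Steps:}
\begin{enumerate}
\item (Sampling) Independently for each bus $b$, draw $(l_b,\theta_b)\in\mathcal Q_b$ from the distribution $(\lambda_{b,l,\theta})_{(l,\theta)\in\mathcal Q_b}$.
\item (Conflict Resolution) For each $p\in D$, go through the buses in nonincreasing order of $v_{b,l_b,p}$, breaking ties arbitrarily. On reaching bus $b$, let $\xi_{b,p}$ be the smaller of $\theta_{b,p}$ and the demand of $p$ that is still unassigned.
\end{enumerate}
\end{algNC}

\noindent Let $\rho_M:=1-(1-1/M)^M$. Then $\rho_M>1-1/e$, and $\rho_M\to1-1/e$ as $M\to\infty$.

\begin{theorem}\label{thm:main}
Algorithm~NC always returns a plan; in particular, its demand assignments are integral. Its expected reward is at least
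\[
\rho_M\,\Gamma\ \ge\ \Bigl(1-\frac1e\Bigr)\Gamma .
\]
The constant is tight: for every fixed $\epsilon>0$, it is NP-hard to approximate LPRC without line costs within the ratio $1-1/e+\epsilon$, even with unit capacities and unit demands.
\end{theorem}

\begin{proof}
Step~2 produces integers $0\le\xi_{b,p}\le\theta_{b,p}$ with $\sum_b\xi_{b,p}\le d_p$. Lowering a load preserves the capacity constraints, so the output is a plan.

Fix $p\in D$ and a level $s\ge0$, and define
\[
Y_b(s):=\frac{\theta_{b,p}}{d_p}\,\mathbf 1\{v_{b,l_b,p}>s\}\in[0,1],
\qquad
\mu(s):=\sum_b\E[Y_b(s)].
\]
The variables $Y_1(s),\dots,Y_M(s)$ are independent by Step~1, and $\mu(s)\le1$ by \eqref{eq:demand}. Let $F(s)$ be the fraction of the $d_p$ passengers who are served at a reward above $s$. Step~2 treats the buses with reward above $s$ first, so
\begin{equation}\label{eq:count}
F(s)=\min\Bigl\{1,\sum_bY_b(s)\Bigr\}\ \ge\ 1-\prod_b\bigl(1-Y_b(s)\bigr).
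\end{equation}
The inequality holds because the product is nonnegative and is at least $1-\sum_bY_b(s)$. Taking expectations gives
\begin{equation}\label{eq:level}
\E[F(s)]\ \ge\ 1-\prod_b\bigl(1-\E[Y_b(s)]\bigr)\ \ge\ 1-\Bigl(1-\frac{\mu(s)}M\Bigr)^{M}\ \ge\ \rho_M\,\mu(s).
\end{equation}
These steps use, in order, independence, the arithmetic-geometric mean inequality, and the concavity on $[0,1]$ of $\mu\mapsto1-(1-\mu/M)^M$, which equals $0$ at $0$ and $\rho_M$ at $1$.

Now integrate \eqref{eq:level} over $s$. Since $v=\int_0^\infty\mathbf 1\{v>s\}\,ds$ for every $v\ge0$,
\[
\E\Bigl[\sum_bv_{b,l_b,p}\,\xi_{b,p}\Bigr]
=d_p\int_0^\infty\E[F(s)]\,ds
\ \ge\ \rho_M\,d_p\int_0^\infty\mu(s)\,ds
=\rho_M\,\E\Bigl[\sum_bv_{b,l_b,p}\,\theta_{b,p}\Bigr].
\]
Summed over $p$, the left side is the expected reward of Algorithm~NC, and the right side is $\rho_M\Gamma$ by \eqref{eq:obj}.

Tightness is proved in Theorem~\ref{thm:hardness} of Appendix~\ref{app:tight}.
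\end{proof}

\begin{remark}
Optimality of $\lambda$ was used only to identify its objective value with $\Gamma$. The bound therefore holds for every feasible $\lambda$, relative to its own value. This includes the solutions that \citet{jiang} round in their resource-constrained extensions, where the probabilities are scaled down and the remaining mass goes to the dummy line.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The guarantee for Algorithm~NC follows from \eqref{eq:count}. The equality there removes the random order of the buses, and the inequality handles fractional shares of a demand. Divisible demands and line-dependent rewards thus add almost nothing to the classical analysis of randomized rounding for coverage. The argument also loses nothing: for every fleet size, $\rho_M$ is exactly the worst-case ratio between the best plan and the LP value (Remark~\ref{rem:gap}).

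\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:LP}}\label{app:LP}

Like \citet{jiang}, we use the integrality of $\mathcal P(b,l)$. They apply it in a separation oracle for the dual. We apply it to a compact form of the primal.

\begin{proof}
Consider the following LP in the variables $y_{b,l}\ge0$ and $z_{b,l}\in\R^D$:
\[
\max\ \sum_{b,l,p}v_{b,l,p}\,z_{b,l,p}
\quad\text{s.t.}\quad
\sum_ly_{b,l}=1\ \ \forall b,\qquad
\sum_{b,l}z_{b,l,p}\le d_p\ \ \forall p,\qquad
z_{b,l}\in y_{b,l}\,\mathcal P(b,l)\ \ \forall b,l.
\]
The last condition is the system \eqref{eq:P} with all bounds multiplied by $y_{b,l}$, so this LP has polynomial size. A feasible $\lambda$ for \eqref{eq:LP} gives a feasible point of the same value, namely $y_{b,l}=\sum_\theta\lambda_{b,l,\theta}$ and $z_{b,l}=\sum_\theta\lambda_{b,l,\theta}\,\theta$.

Conversely, compute an optimal $(y,z)$. If $y_{b,l}=0$, then $z_{b,l}=0$. Otherwise, write $z_{b,l}/y_{b,l}$ as a convex combination $\sum_\theta\alpha_\theta\,\theta$ of at most $|D|+1$ vertices of $\mathcal P(b,l)$, which takes polynomial time \citep[Chapter~14]{schrijver}. Each column of the capacity constraints has consecutive ones, so their matrix is totally unimodular and these vertices are integral \citep[Chapter~19]{schrijver}. Setting $\lambda_{b,l,\theta}:=y_{b,l}\,\alpha_\theta$, and all other entries to zero, gives a feasible solution of \eqref{eq:LP} with the value of $(y,z)$. By the first paragraph, it is optimal.
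\end{proof}

\section{Tightness of the $(1-\frac1e)$ Approximation}\label{app:tight}

We begin with the encoding of sets as lines used by \citet{jiang}, allowing each bus its own family of sets.

\begin{lemma}\label{lem:cover}
Given nonempty families $\mathcal F_1,\dots,\mathcal F_M$ of subsets of a finite set $G$, one can construct in polynomial time an instance without line costs, with unit capacities and unit demands, whose optimal reward is $\max\{|S_1\cup\dots\cup S_M|: S_b\in\mathcal F_b\ \forall b\}$.
\end{lemma}

\begin{proof}
Give each $g\in G$ two vertices $o_g,o'_g$ and an OD pair from $o_g$ to $o'_g$. For each $\{g_1,\dots,g_r\}\in\mathcal F_b$, give bus $b$ the line $o_{g_1},o'_{g_1},\dots,o_{g_r},o'_{g_r}$, with reward $1$ for these $r$ pairs and $0$ for all others. The pairs ride on different arcs, so the bus can carry any subset of them. Once the lines are chosen, the best reward is therefore the size of the union of the corresponding sets. Choosing a dummy line never enlarges this union.
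\end{proof}

With $k$ identical families this is max $k$-cover, which is NP-hard to approximate within $1-1/e+\epsilon$ \citep{feige98}. \citet{jiang} conclude in this way, and a reader content with that citation may stop here. Distinct families let us derive the constant from a more basic result.

\begin{definition}
A \emph{Label Cover} instance over finite alphabets $A,B$ consists of a bipartite graph with sides $U,W$, in which all vertices of $W$ have the same degree $\Delta\ge1$, and a map $\pi_{uw}:A\to B$ for each edge $uw$. A labeling assigns $x_u\in A$ to each $u\in U$ and $x_w\in B$ to each $w\in W$. It \emph{satisfies} the edge $uw$ if $\pi_{uw}(x_u)=x_w$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.
\end{definition}

\begin{theorem}[\citealp{as,almss,raz}]\label{thm:LC}
For every $\delta\in(0,1)$ there are finite alphabets $A,B$ for which it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\delta$.
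\end{theorem}

\noindent See \citet[Section~16.4]{ws} for a treatment that includes the degree condition.

\begin{theorem}\label{thm:hardness}
For every $\epsilon\in(0,1/e)$, it is NP-hard to distinguish instances of Lemma~\ref{lem:cover} with optimal reward $|G|$ from those with optimal reward less than $(1-1/e+\epsilon)|G|$.
\end{theorem}

\begin{proof}
Fix $k\ge2$ with $\rho_k<1-1/e+\epsilon/2$, and take an instance from Theorem~\ref{thm:LC} with $\delta=\epsilon/k^2$. Let $G$ consist of all tuples $(w,u_1,\dots,u_k,f)$, where $w\in W$, the $u_i$ are neighbors of $w$ with repetition allowed, and $f:B\to[k]$. Its size $|W|\,\Delta^kk^{|B|}$ is polynomial. Create a bus for each $u\in U$, with the family $\{S_{u,x}:x\in A\}$, where
\[
S_{u,x}:=\bigl\{(w,u_1,\dots,u_k,f)\in G:\ u_i=u\text{ and }f(\pi_{uw}(x))=i\text{ for some }i\in[k]\bigr\}.
\]
Choosing one set per bus amounts to choosing labels $(x_u)_{u\in U}$. Given such labels and a tuple, write $\sigma_i:=\pi_{u_iw}(x_{u_i})$. The tuple is covered if and only if $f(\sigma_i)=i$ for some $i$.

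Suppose that the value is $1$, and use a labeling that satisfies all edges. In every tuple, $\sigma_1=\dots=\sigma_k=x_w$, so the index $i=f(x_w)$ shows that the tuple is covered.

Suppose that the value is at most $\delta$. Fix any labels on $U$ and draw a tuple uniformly from $G$. Then $w$ is uniform, the $u_i$ are independent uniform neighbors of $w$, and $f$ is an independent uniform function. Label each $w$ with a most frequent value of $\pi_{uw}(x_u)$ among its neighbors $u$. For $i\ne j$, the probability that $\sigma_i=\sigma_j$, given $w$ and $u_j$, is at most the fraction of edges at $w$ that this labeling satisfies. Averaging gives $\Pr[\sigma_i=\sigma_j]\le\delta$. Whenever $\sigma_1,\dots,\sigma_k$ are distinct, the values $f(\sigma_i)$ are independent and uniform in $[k]$, so the tuple is covered with probability $\rho_k$. Hence the covered fraction of $G$ is at most
\[
\rho_k+\binom k2\delta\ <\ 1-\frac1e+\epsilon.\qedhere
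\]
\end{proof}

\begin{remark}\label{rem:gap}
The same gadget shows, with no complexity assumption, that the factor $\rho_M$ in Theorem~\ref{thm:main} is exact. Apply Lemma~\ref{lem:cover} with $G=[M]^M$, and let $\mathcal F_b$ consist of the $M$ sets $\{g:g_b=j\}$, $j\in[M]$. Every choice of sets covers $M^M-(M-1)^M=\rho_MM^M$ elements. Giving weight $1/M$ to each of these lines, fully loaded, is feasible for \eqref{eq:LP} and has value $M^M$. Thus no plan earns more than $\rho_M\Gamma$.
\end{remark}

\end{document}
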